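# On the limits of differentiability in probabilistic capacity maximization for gas networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The probability that a gas network can serve a random demand together with every additional nomination within given capacities is known to be differentiable in these capacities if the network is a tree with one entry and an exit at every other node. We determine how far this result extends. We consider passive stationary single-entry networks, at positive capacities that are strictly feasible in the absence of random demand. If load-free junction nodes are admitted, the probability function is continuously differentiable for all data and all continuous densities exactly when the network has no cycle with four or more nodes. Every other network carries a counterexample, for an open set of roughness coefficients and for all positive continuous densities. For locally Lipschitz densities we find the exact order of smoothness on trees. Without junctions the gradient is locally Lipschitz, but second derivatives need not exist. With junctions it is locally Hölder continuous of order 1/2, and this order is optimal. On a meshed network with three exits and no junction, every Hölder order above 5/6 can fail. Whether differentiability itself can fail without junctions is left open.

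**KEYWORDS** Stationary gas networks; bookable capacities; probabilistic/robust constraints; differentiability; counterexamples

**MATHEMATICS SUBJECT CLASSIFICATION** 90B15; 90C15

## 1. Introduction

A gas network operator who offers additional capacity faces two kinds of uncertainty. The demand of existing customers can be described statistically, whereas new customers may nominate anything within their bookings. Building on the description of feasible loads in [2] and the probabilistic/robust constraints of [3], Heitsch [1] formulated capacity maximization as an optimization problem with one constraint $\varphi(x)\ge p$. Here $\varphi(x)$ is the probability that all nominations within the capacities $x$ can be served. Extensions of the model are studied in [4]. The numerical method of [1] uses gradients of $\varphi$, and its main theoretical result, [1, Theorem 4.10], shows that they exist. That theorem concerns trees in which every node other than the entry is an exit. Its proof combines a generalized rank two constraint qualification with a criterion from [5].

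Real networks contain cycles, and they contain junctions, at which pressure limits apply but no gas is withdrawn [6]. Moreover, convergence estimates for gradient methods require more than differentiability. There is a general theory of gradients of probability functions [5,7,8], of their second derivatives [9] and, recently, of Lipschitz continuity of their gradients [10]. Nonsmooth examples with specially designed constraint mappings are also known [11]. To our knowledge, however, it has not been determined which singularities the equations of gas flow actually produce.

The present paper studies this question for single-entry networks and positive capacities that are strictly feasible without random demand. The main result is an exact topological limit. If every cycle is a triangle, then $\varphi$ is continuously differentiable for all choices of exits, all network parameters and all continuous densities (Theorem 4.3). On every other graph, two exits can be placed so that $\varphi$ has a kink for all positive continuous densities, in particular for all nondegenerate Gaussian ones (Theorem 4.5). The smallest example is a ring of four nodes with one junction. The kink survives perturbations of the roughness coefficients.

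For locally Lipschitz densities we then determine the order of smoothness. In the setting of [1], and on rings without junctions, $\varphi$ is of class $C^{1,1}$. Already on a path with two exits it need not be twice differentiable. On trees with junctions the optimal class is $C^{1,1/2}$. Finally, the Lipschitz gradient is lost on a meshed network with three exits and no junction.

Two ideas come from other fields. The volume of a parallel set is known to have kinks where the set touches itself from two sides along a hypersurface [12,13]. We use an elementary version of this principle for boxes. Our kink comes from a balanced Wheatstone bridge, which is the classical cause of sign changes in network sensitivities [14].

Section 2 states the model. Section 3 relates the smoothness of $\varphi$ to opposite gradients of active constraints. Section 4 contains the topological characterization, and Section 5 treats the order of smoothness.

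## 2. The capacity problem in a general network

### 2.1. Formulation with cycles and junctions

Let $G=(\mathcal V^+,\mathcal E)$ be a connected graph without loops or parallel pipes, with entry $0$ and roughness coefficients $\phi_e>0$. Among the other nodes, $n\ge1$ are *exits* and the rest are *junctions*. Orient the pipes arbitrarily. For a function $h$ on the nodes and $e=(u,v)$, write $dh_e=h_v-h_u$.

For $w\in\mathbb R^n$ there is a unique pair $(q,h)$ such that the flow $q$ has net inflow $w_v$ at each exit $v$ and zero at each junction, and
$$h_0=0,\qquad dh_e=\phi_e\,q_e|q_e|\quad(e\in\mathcal E).\tag{1}$$
Indeed, $q$ minimizes $\sum_e\phi_e|q_e|^3$ under flow conservation [15]. The number $h_v$ is the drop of squared pressure from the entry to $v$. Put
$$F_{kl}(w)=h_l(w)-h_k(w),\qquad \Delta_{kl}=(p_k^{\max})^2-(p_l^{\min})^2 .$$
As in [1], we assume $\Delta_{kl}>0$ for all $k,l\in\mathcal V^+$. The feasible loads form the set
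$$M=\{w\ge0\mid F_{kl}(w)\le\Delta_{kl}\ \text{ for all }k,l\}$$
(cf. [2]). It is compact, since the flows leaving the entry are bounded.

Let the random demand have a density $f$ that is continuous on $\mathbb R^n_+$. We call $f$ *positive* if $f>0$ on this closed orthant. For $x\ge0$ define
$$M_x=\{z\mid z+[0,x]\subseteq M\},\qquad \varphi(x)=\int_{M_x}f(z)\,dz .$$
We study $\varphi$ on the open set
$$D=\{x>0\mid F_{kl}(y)<\Delta_{kl}\ \text{ for all }y\in[0,x]\text{ and all }k,l\}.$$
For trees without junctions, these are the probability function and, for $x>0$, the hypothesis of [1, Theorem 4.10].

In our examples only a few pressure limits matter. We place their squares within a bounded distance of a large number $R$. All other squared lower limits are set to $0$ and all other squared upper limits to $2R$. Any constraint involving one of these other limits is then inactive on a prescribed bounded set, and we do not mention it.

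All sets and maps derived from (1) are semialgebraic. We use the following standard facts [16,17].

- **(S1)** In a semialgebraic family of subsets of $\mathbb R$, the number of components is bounded. In a semialgebraic family of functions of one variable, the number of intervals of monotonicity is bounded.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** A semialgebraic map is analytic on an open subset of its domain whose complement in the domain is a null set.

### 2.2. Gradients of the pressure constraints

The following lemma is the usual linearization by an electrical network, stated so that zero flows are covered.

**Lemma 2.1:** *The function $F=F_{kl}$ is continuously differentiable on $\mathbb R^n$. For every $w$ there are an acyclic unit flow $j$ from $k$ to $l$ and a function $\nu$ on the nodes such that*
$$\nu_0=0,\qquad d\nu_e=2\phi_e|q_e|\,j_e,\qquad \nu_k\le\nu_v\le\nu_l\quad(v\in\mathcal V^+).$$
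*The gradient $\nabla F(w)$ is the restriction of $\nu$ to the exits, and*
$$2F(w)=\nabla F(w)\cdot w=\sum_e d\nu_e\,q_e .\tag{2}$$

**Proof:** Let $j$ minimize $\sum_e\phi_e|q_e|j_e^2$ among unit flows from $k$ to $l$. After cancelling cycles, $j$ is acyclic, so $|j_e|\le1$. The optimality conditions provide $\nu$. It is nondecreasing along the paths that make up $j$, and constant across pipes with $j_e=0$. This gives the bounds on $\nu$.

Let $\tilde q$ belong to $w+\delta$. By (1), the flow $\tilde q-q$ is acyclic, hence $|\tilde q_e-q_e|\le\|\delta\|_1$. Therefore
$$F(w+\delta)-F(w)=\sum_e j_e\phi_e\big(\tilde q_e|\tilde q_e|-q_e|q_e|\big)=\sum_e d\nu_e(\tilde q_e-q_e)+O(\|\delta\|^2).$$
The last sum equals $\sum_v\nu_v\delta_v$. The remainder is uniform in $w$, so the gradient is continuous. Finally, $F$ is positively homogeneous of degree two, which gives (2). ■

## 3. Smoothness and opposite gradients

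Fix an exit $i$ and write $z=(z_i,\hat z)$. We denote Lebesgue measure by $\operatorname{mes}$; for $n=1$ the space of $\hat z$ is a point of measure one. By (S1), the *section* $\{z_i\mid(z_i,\hat z)\in M_x\}$ has a uniformly bounded number of components $[a,b]$, some of which may be points.

Passing from $x$ to $x+te_i$ replaces each component by $[a,b-t]$, and removes it if $b-a<t$. Hence
$$\operatorname{mes}(M_x\setminus M_{x+te_i})\le Ct,\tag{3}$$
and $\varphi$ is Lipschitz continuous. By dominated convergence, its right partial derivative is $-A_i(x)$, where
$$A_i(x)=\int\sum_{[a,b]:\,a<b}f(b,\hat z)\,d\hat z .\tag{4}$$
If all $A_i$ are continuous on an open set, then $\varphi$ is of class $C^1$ there.

Our lower bounds rest on the next observation.

**Lemma 3.1:** *Let $f$ be positive, $\bar x>0$, $0\le\beta<1$ and $c>0$. Suppose that for all small $t>0$ the section of $M_{\bar x-te_i}$ has a component of length in $[t/2,3t/2]$, for all $\hat z$ in a set of measure at least $ct^\beta$.*

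(a) *If $\beta=0$, then $\varphi$ is not differentiable at $\bar x$.*

(b) *If $f$ is locally Lipschitz and $\alpha>\beta$, then $\varphi$ is not of class $C^{1,\alpha}$ on any neighbourhood of $\bar x$.*

**Proof:** For $L\ge0$ we have $L-2(L-t)_++(L-2t)_+=(t-|L-t|)_+$. Let $\omega$ be the modulus of continuity of $f$ on $M$. Summing over the components of the sections of $M_{\bar x-te_i}$ gives
$$\varphi(\bar x+te_i)-2\varphi(\bar x)+\varphi(\bar x-te_i)=\int\sum_{[a,b]}f(b,\hat z)\big(t-|b-a-t|\big)_+d\hat z+O\big(t\,\omega(2t)\big).$$
In both cases this is at least $c't^{1+\beta}$ for small $t$, with $c'>0$. Differentiability would make it $o(t)$, and class $C^{1,\alpha}$ would make it $O(t^{1+\alpha})$. ■

Write $M=\{w\mid g(w)\le0\ \text{for all }g\in\mathcal G\}$, where $\mathcal G$ consists of the *pressure constraints* $F_{kl}-\Delta_{kl}$ and the *sign constraints* $-w_v$. With $\circ$ denoting the componentwise product, $M_x=\{z\mid\Gamma(x,z)\le0\}$ for
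$$\Gamma(x,z)=\max\{g(z+\vartheta\circ x)\mid g\in\mathcal G,\ \vartheta\in[0,1]^n\}.$$

**Definition 3.2:** An *active gradient* at $z\in M_x$ is a vector $\nabla g(w)$ with $g\in\mathcal G$, $w\in z+[0,x]$ and $g(w)=0$. The point $z$ is *pinched* if it has two *opposite* active gradients, i.e. one is a negative multiple of the other. We call $\hat z$ *critical* for $x$ if some $(z_i,\hat z)\in M_x$ has active gradients $u,v$, possibly equal, with $u_i\ge0\ge v_i$.

Active gradients are nonzero by (2). For $x$ in a compact set, the tuples $(x,z,g,w)$ that define them form a compact set.

Suppose that $\hat z$ is not critical for $x$. At each zero of $\Gamma(x,\cdot,\hat z)$, the $i$th components of all active gradients then have the same strict sign. By compactness, $\Gamma$ is strictly monotone in $z_i$ near this zero, also for nearby $x$. This proves the following fact.

**(N)** If $\hat z$ is not critical for $x$, then near $x$ the section consists of a constant number of nondegenerate intervals, whose endpoints depend continuously on $x$.

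**Lemma 3.3:** *If $\varphi$ is not of class $C^1$ on $D$, then for some $x\in D$ the set $M_x$ contains a piece $\Sigma$ of an analytic hypersurface along which two fixed constraints are active, with opposite gradients normal to $\Sigma$.*

**Proof:** If the critical $\hat z$ form a null set for all $x\in D$ and all $i$, then every $A_i$ is continuous by (4) and (N). Otherwise, (S2) and (S3) give an open set of critical $\hat z$ on which $z_i$ can be chosen analytically, with the two constraints fixed. Let $\Sigma$ be the graph of $z_i$.

For frozen $\vartheta$, the function $g(z+\vartheta\circ x)$ is nonpositive on $\Sigma$. Its gradient is therefore normal to $\Sigma$ wherever the function vanishes. So $u$ and $v$ are normal to $\Sigma$. A nonzero normal of a graph has nonzero $i$th component. Thus $u_i>0>v_i$, and the two vectors are opposite. ■

For a quantitative version, fix $x$, an exit $m$ and $t\in(0,1]$. Let $E$ be the set of $\hat z$ that are critical for $x+se_m$ for some $s\in[0,t]$. Let $E_\varepsilon\subseteq E$ contain those $\hat z$ for which $s,z_i,u,v$ can be chosen so that the segment $[u,v]$ has distance at least $\varepsilon$ from the origin.

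**Lemma 3.4:** *Let $f$ be locally Lipschitz. Uniformly for bounded $x$,*
$$|A_i(x+te_m)-A_i(x)|\le C\,(t+\operatorname{mes}E),\qquad \operatorname{mes}E_\varepsilon\le Ct/\varepsilon .$$
*In particular, if $\bar x>0$ and $M_{\bar x}$ has no pinched point, then $\varphi$ is of class $C^{1,1}$ near $\bar x$.*

**Proof:** Let $\hat z\notin E$. By (N), the intervals of the section shrink continuously as $s$ runs through $[0,t]$. The integrand in (4) thus changes by at most a constant times the length lost. Integration and (3) bound this contribution by $Ct$. On $E$ the integrand is bounded, and the first estimate follows.

By (S2), choose $s$, $z_i$, the two constraints and their parameters $\vartheta$ as semialgebraic functions of $\hat z\in E_\varepsilon$ and of $(x,t,\varepsilon)$. Consider a point near which this choice is analytic in $\hat z$, with constant constraints. Freeze $\vartheta$ at its value there. Then
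$$\hat z\mapsto g\big(z(\hat z)+\vartheta\circ(x+s(\hat z)e_m)\big)$$
has a local maximum at the point, so
$$\hat u+u_i\nabla z_i+\vartheta_mu_m\nabla s=0 .$$
The same holds for $v$. Take the convex combination of the two equations that eliminates $\nabla z_i$. It yields $\varepsilon\le C|\nabla s|$, and by (S3) this holds almost everywhere on $E_\varepsilon$.

On each line parallel to a coordinate axis, $s$ has boundedly many intervals of monotonicity and takes values in $[0,t]$. Hence $\int_{E_\varepsilon}|\nabla s|\le Ct$, which proves the second estimate.

If $M_{\bar x}$ has no pinched point, compactness gives an $\varepsilon>0$ with $E=E_\varepsilon$ for all $x$ near $\bar x$ and all small $t$. ■

Parallel gradients that point in the same direction, as in [1, Example 4.7], are therefore harmless.

## 4. The topologies that guarantee differentiability

### 4.1. Networks whose cycles are triangles

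In this subsection $G$ has no cycle with four or more nodes. Its blocks are then single pipes and triangles. Each node $v\ne0$ is fed through one block, namely the last block on a path from $0$ to $v$. The node at which this path enters the block is the *parent* of $v$. The parent relation defines a rooted tree.

Let $W_v$ be the total load of $v$ and its descendants, and let $\eta_v$ be the increase of $h$ from the parent to $v$. For a single pipe, $\eta_v=\phi_eW_v^2$.

Consider a triangle with parent $b$ and further nodes $v,\bar v$. Let $a,\bar a,c$ be the flows on $b\to v$, $b\to\bar v$, $\bar v\to v$, with roughness coefficients $\phi,\bar\phi,\phi'$. If the loads are nonnegative and $W_v+W_{\bar v}>0$, then $a,\bar a>0$ and
$$W_v=a+c,\qquad W_{\bar v}=\bar a-c,\qquad \phi a^2=\bar\phi\bar a^2+\phi'c|c|.\tag{5}$$
With $r=2\phi a$, $\bar r=2\bar\phi\bar a$ and $r'=2\phi'|c|$, differentiation gives
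$$d\eta_v=\frac{r(\bar r+r')\,dW_v+r\bar r\,dW_{\bar v}}{r+\bar r+r'},\qquad d(\eta_v-\eta_{\bar v})=\frac{r'(r\,dW_v-\bar r\,dW_{\bar v})}{r+\bar r+r'} .\tag{6}$$

A load vector is called *general* if it is positive and $c\neq0$ in every triangle that carries gas. Since $c=0$ means $\sqrt{\phi}\,W_v=\sqrt{\bar\phi}\,W_{\bar v}$, this excludes only finitely many hyperplanes through the origin.

**Lemma 4.1:** *For $F=F_{kl}$ there are disjoint sets $S^+,S^-$ of exits such that, on $\mathbb R^n_+$, $F$ is nondecreasing in the loads of $S^+$, nonincreasing in those of $S^-$, and independent of the others. At general loads, the partial derivatives for $S^+$ and $S^-$ are nonzero.*

**Proof:** Let $b$ be the last common ancestor of $k$ and $l$. There are two types.

*Type I: the chains from $b$ to $l$ and to $k$ start in different blocks, or one of them is empty.* Then $F=P-N$ with $P=h_l-h_b$ and $N=h_k-h_b$. Let $S^+$ and $S^-$ be the sets of exits supplied through the first blocks of the respective chains.

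*Type II: the chains start at the nodes $v$ and $\bar v$ of one triangle.* Then $F=\phi'c|c|+P-N$ with $P=h_l-h_v$ and $N=h_k-h_{\bar v}$. Let $S^+$ and $S^-$ be the sets of exits counted in $W_v$ and $W_{\bar v}$.

In both cases $P$ and $N$ are sums of terms $\eta$, and the claims follow from (6). ■

Thus the maximum of $F$ over $z+[0,x]$, $z\ge0$, is attained at $z+x^{S^+}$. Here $x^{S}$ agrees with $x$ on $S$ and vanishes elsewhere. This extends the reduction in [1, Section 3.2].

Pinched points do occur in these networks (Example 5.4). The next lemma prevents them from filling a hypersurface.

**Lemma 4.2:** *Let $S^+$ and $S^-$ be nonempty and let $\Delta>0$. Let $Y$ be a sufficiently small open piece of $\{F=\Delta\}$ around a general load vector. Then the complex Zariski closure of $Y$ is symmetric about a point $o\in\mathbb R^n$ that satisfies*
$$\nabla F(w)\cdot(w-o)>0\qquad(w\in Y).$$

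**Proof:** We may discard the exits outside $S^+\cup S^-$. Let $\rho$ be the total load, and follow the gas from the node $b$ of Lemma 4.1.

At each node, the arriving gas is divided between the load of the node and the outgoing blocks that supply exits. If there are $s$ such parts, we take $s-1$ of the fractions as parameters.

Consider next a triangle in which neither $W_v$ nor $W_{\bar v}$ vanishes identically. The sign of $c$ is constant near $Y$, so (5) defines a nonsingular conic. Hence $(a,\bar a,c)$ is proportional to a triple of linearly independent polynomials of degree at most two in a parameter $\tau$. In every other block that carries gas, $\eta_v$ is a positive constant times the square of the entering flow.

Collecting the parameters in $\sigma\in\mathbb R^{n-1}$, we obtain local coordinates in which
$$w=\rho\,\Omega(\sigma),\qquad F=\rho^2\Phi(\sigma),$$
with $\Omega$ and $\Phi$ rational.

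Suppose that $\Phi$ is not a square in $\mathbb C(\sigma)$. Then the variety $\rho^2\Phi(\sigma)=\Delta$ is irreducible, and the real piece corresponding to $Y$ is Zariski dense in it. The variety is invariant under $\rho\mapsto-\rho$. So the claim holds with $o=0$, by (2). It remains to see when $\Phi$ can be a square.

Call a parameter *relevant* if it belongs to a triangle of the chain defining $P$ or $N$, or if it is the fraction passed to the next block of such a chain. We choose the coordinates so that these fractions, when variable, are among them. The fraction at $b$ in type I is not counted.

*1) There is a relevant parameter.* Say it lies on the chain of $P$; the case of $N$ is symmetric. Let $\varsigma$ be the last one on this chain, and let $W$ be the flow that it divides. Then
$$F=H+W^2\pi(\varsigma),$$
where $H$ and $W$ do not depend on $\varsigma$, and $\pi$ is rational.

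The function $\pi$ is not constant. If $\varsigma$ is a fraction, then $\pi=\kappa\varsigma^2$ with $\kappa>0$. If it belongs to a triangle, then $W^2\pi=\eta_v+\kappa W_v^2$ with $\kappa\ge0$. By (6) and $c\ne0$, this expression has different derivatives in $W_v$ and $W_{\bar v}$, so it is not a function of $W$ alone.

The quotient $H/W^2$ is not constant either, since otherwise $F$ would not depend on the loads of $S^-$. For generic values of the other parameters, $\pi(\varsigma)+H/W^2$ therefore has a simple zero in $\varsigma$. So $\Phi$ is not a square.

*2) There is no relevant parameter, and $F$ is of type I.* Then $\Phi=\alpha\mu^2-\beta(1-\mu)^2$, where $\mu$ is the fraction at $b$ and $\alpha,\beta>0$. This is not a square.

*3) There is no relevant parameter, and $F$ is of type II.* Then
$$F=\pm\phi'c^2+\alpha(a+c)^2-\beta(\bar a-c)^2,\qquad\alpha,\beta\ge0 .$$
If $\Phi$ is a square, then the resulting polynomial of degree at most four in $\tau$ is the square of a polynomial of degree at most two. Hence there is a complex linear form $L=L_1a+L_2\bar a+L_3c$ such that $F-L^2$ is a multiple of the diagonal form defining the conic. Comparing mixed terms gives
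$$L_1L_2=0,\qquad L_1L_3=\alpha,\qquad L_2L_3=\beta .$$
If $\alpha>0$, then $L_2=\beta=0$, and the coefficient of $\bar a^2$ shows that the multiple is zero. But $\pm\phi'c^2+\alpha(a+c)^2$ has rank two and cannot equal $L^2$. The case $\beta>0$ is excluded in the same way.

Only $\alpha=\beta=0$ remains. Then $c$ equals a constant $c_0>0$ on $Y$, and $Y$ is a piece of the irreducible quadric
$$\phi(W_v-c_0)^2-\bar\phi(W_{\bar v}+c_0)^2=\Delta .$$
This quadric is symmetric about any point $o$ with $W_v(o)=c_0$ and $W_{\bar v}(o)=-c_0$. On $Y$, the gradient of the left-hand side is a positive multiple of $\nabla F$, and its product with $w-o$ is $2\Delta>0$. ■

**Theorem 4.3:** *Suppose that $G$ has no cycle with four or more nodes. Then $\varphi$ is continuously differentiable on $D$, for every choice of exits, roughness coefficients and pressure limits with all $\Delta_{kl}>0$, and for every continuous density.*

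**Proof:** Otherwise, take $x$ and $\Sigma$ from Lemma 3.3. At least one of the two constraints is a pressure constraint $F\le\Delta$. By Lemma 4.1,
$$F(z+x^{S^+})=\Delta\qquad(z\in\Sigma).$$
The gradient at $z+x^{S^+}$ is again a nonzero normal of $\Sigma$. By the sign pattern in Lemma 4.1, it has the same orientation as the given active gradient. By (2), no open piece of the level set lies in a hyperplane through the origin. After shrinking $\Sigma$, the loads $z+x^{S^+}$ are therefore general.

Suppose that the other constraint is $-w_i\le0$. Then $z_i=0$ on $\Sigma$, and $\nabla F$ is a positive multiple of $e_i$. Lemma 4.1 gives $S^+=\{i\}$ and $S^-=\emptyset$. So $F(x_ie_i)=\Delta$, which contradicts $x\in D$.

Hence the other constraint is a pressure constraint $F'\le\Delta'$, to which the same reductions apply. Since the gradients are opposite, its two sets are $S^-$ and $S^+$, in this order. Both are nonempty by (2).

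Shrink $\Sigma$ once more and apply Lemma 4.2 to $F$ and $F'$. The Zariski closure $Z$ of $\Sigma$ then has two centres of symmetry, $o_1=o-x^{S^+}$ and $o_2=o'-x^{S^-}$. For the normal $\nu=\nabla F(z+x^{S^+})$ they satisfy
$$\nu\cdot(z-o_1)>0>\nu\cdot(z-o_2).\tag{7}$$
The composition of the two reflections is the translation by $2(o_2-o_1)$. An algebraic set invariant under this translation is a union of lines with direction $o_2-o_1$. At a point of $\Sigma$ that is regular for $Z$, we obtain $\nu\cdot(o_2-o_1)=0$. This contradicts (7). ■

### 4.2. Networks with a longer cycle

On a longer cycle, the worst nomination may lie in the interior of its range. This makes a piece of the boundary of $M_x$ flat.

**Example 4.4:** Consider the ring $0-1-2-k-0$ with exits $1,2$, junction $k$, and
$$\phi_{01}=1,\qquad\phi_{12}=2,\qquad\phi_{0k}=\phi_{k2}=3 .$$
Let $a,c,d$ be the flows on $0\to1$, $1\to2$ and $0\to k\to2$. For $w\ge0$ we have
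$$w_1=a-c,\qquad w_2=c+d,\qquad a^2+2c|c|=6d^2,$$
and $F:=F_{k1}=a^2-3d^2$.

- For $w=(1,2)$ the flows are $(a,c,d)=(2,1,1)$.
- For $w=(1,0)$ we get $c=-d$ and $a^2=8d^2$.
- For $w=(0,1)$ we get $a=c$ and $a^2=2d^2$.

Hence $F(1,2)=1$, $F(1,0)=5/(1+\sqrt8)^2$ and $F(0,1)=-d^2$. In particular,
$$F(0,1)<0<F(1,2),\qquad F(1,0)<F(1,2).\tag{8}$$

**Theorem 4.5:** *Suppose that $G$ contains a cycle with at least four nodes. Then one can choose two exits, all remaining nodes other than $0$ being junctions, and a nonempty open set of roughness vectors with the following property. For each of these vectors there are pressure limits with all $\Delta_{kl}>0$ and a point $\bar x\in D$ such that, for every positive continuous density, $\varphi$ is not differentiable at $\bar x$.*

**Proof:** Let $b$ be a node of the cycle nearest to the entry. Choose three further nodes of the cycle and call them $1,2,k$, in cyclic order after $b$. Let $1$ and $2$ be the exits, and put $F=F_{k1}$.

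Let $G_0$ consist of the cycle and a shortest path from $0$ to $b$. Give the four arcs of the cycle the total roughness values of Example 4.4. In $G_0$, the function $F$ then satisfies (8).

Now let the roughness of all pipes outside $G_0$ tend to infinity. The minimum of $\sum_e\phi_e|q_e|^3$ stays bounded, so the flows on these pipes tend to zero. They act on $G_0$ as vanishing additional loads. By continuity, (8) eventually holds in $G$. The minimizer depends continuously on the roughness vector, so (8) holds on a nonempty open set of such vectors. Fix one of them.

Put $\psi(s)=F(1,s)$ for $s\ge0$. Since $\psi(s)=s^2F(1/s,1)\to-\infty$, the function $\psi$ attains its maximum $\Delta$ at some $s^*$. By (8), $\Delta>0$ and $\psi(0)<\Delta$. Choose $\delta\in(0,s^*)$ such that $\psi<\Delta$ on $[0,\delta]$, and set
$$\Delta_{k1}=\Delta,\qquad\bar x=(1,\delta).$$
By Lemma 2.1, $F$ is nondecreasing in $w_1$. Hence $\bar x\in D$.

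Let $z_2\in(s^*-\delta,s^*)$ and $0<t<1$. We claim that $[0,t]$ is a component of the section of $M_{\bar x-te_1}$ over $z_2$.

If $0\le z_1\le t$, then every $w\in z+[0,\bar x-te_1]$ has $w_1\le1$, so $F(w)\le\psi(w_2)\le\Delta$. If $z_1=t+\varepsilon$ with small $\varepsilon>0$, then this box contains $(1+\varepsilon)(1,s^*)$, where $F=(1+\varepsilon)^2\Delta>\Delta$. This proves the claim, and Lemma 3.1(a) applies. ■

In Example 4.4 one has $\psi=\frac12(1+c)^2-c|c|$, which attains its maximum only at $c=1$. So $s^*=2$, and one may take $\Delta_{k1}=1$ and $\bar x=(1,1)$.

The kink can occur at any probability level. Indeed, $M_{\bar x}$ is bounded and has interior points, so $\varphi(\bar x)$ takes every value in $(0,1)$ as the Gaussian distribution varies. The construction does use the positivity of $f$ on the face $z_1=0$.

## 5. The order of smoothness

Throughout this section, $f$ is locally Lipschitz on $\mathbb R^n_+$.

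### 5.1. Trees and rings without junctions

We first record a fact that holds on every tree, with or without junctions. There $F_{kl}=P-N$, where $P$ and $N$ are sums of terms $\phi_eq_e^2$ along the two paths from the last common ancestor of $k$ and $l$. If $F_{kl}(w)>0$, then $\nabla F_{kl}(w)$ is positive on all of $S^+$. On $S^-$ it is either negative throughout or zero, and in the latter case $N(w)=0$.

Suppose that an active gradient of $F_{kl}$ is a positive multiple of $e_i$, and that $z_i=0$. Then $S^+=\{i\}$, $N(w)=0$ and $w_i\le x_i$. This gives $F_{kl}(w_ie_i)=\Delta_{kl}$, which is impossible for $x\in D$. So on trees, *sign constraints never take part in pinching for $x\in D$.*

**Theorem 5.1:** *Let $G$ be a tree or a single cycle, and let every node other than $0$ be an exit. If $f$ is locally Lipschitz, then $\nabla\varphi$ is locally Lipschitz on $D$.*

**Proof:** By Lemma 3.4, it suffices to exclude pinched points. As there are no junctions, a gradient determines the whole function $\nu$ of Lemma 2.1. Suppose that $F_{kl}(w)>0$ and $F_{k'l'}(w')>0$ for some $w,w'\ge0$, and that $\nu'=-\lambda\nu$ with $\lambda>0$.

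*1) Trees.* Orient the pipes away from the entry, so that all flows are nonnegative. On every pipe with $d\nu_e\neq0$ we have $|j_e|=|j'_e|=1$, and hence $q'_e=\lambda q_e$. By (2), $F_{k'l'}(w')=-\lambda^2F_{kl}(w)<0$, a contradiction.

*2) Rings.* Number the nodes $0,1,\dots,n+1$ around the ring, identifying $n+1$ with $0$. Let pipe $e$ run from $e-1$ to $e$. For nonzero loads $w\ge0$, the flows $q_e$ are nonincreasing in $e$, and $q_1>0>q_{n+1}$.

By (2), $\nu$ takes both signs, so none of $k,l,k',l'$ is the entry. We may assume $k<l$. Then $j$ is a negative constant on the pipes $e\le k$ and $e>l$, and nonnegative on the others. Hence $\nu_1<0$ and $\nu'_1>0$, which forces $l'<k'$.

Let $\mathcal E_-=\{e\mid d\nu_e<0\}$. This set consists of the pipes $e\le k$ or $e>l$ with $q_e\ne0$. Equally, it consists of the pipes $e\le l'$ or $e>k'$ with $q_e'\ne0$. On $\mathcal E_-$ we therefore have $|q'_e|=\kappa|q_e|$ with a constant $\kappa>0$, and
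$$F_{kl}(w)=-\sum_{e\in\mathcal E_-}\phi_eq_e|q_e|,\qquad F_{k'l'}(w')=\sum_{e\in\mathcal E_-}\phi_eq'_e|q'_e| .$$

Since $h_l>h_k$ and the flows are nonincreasing, $q_e>0$ for $e\le k$. Likewise, $q'_e<0$ for $e>k'$. A pipe $e\in\mathcal E_-$ with $e>l$ has $\nu_{e-1}>0$, whereas $\nu\le0$ on the nodes $0,\dots,l'$. Such a pipe therefore satisfies $e>k'$. It follows that $q'_e|q'_e|\le\kappa^2q_e|q_e|$ on all of $\mathcal E_-$. Thus $F_{k'l'}(w')\le-\kappa^2F_{kl}(w)<0$, a contradiction.

It remains to treat the sign constraints on a ring. If $\nu$ is a positive multiple of $e_i$, then $l=i$, and $j$ is nonzero on both arcs from $k$ to $l$. All pipes not incident to $l$ have $d\nu_e=0$ and hence carry no gas. This is impossible, because both pipes at the entry carry gas and at most one of them is incident to $l$. ■

In particular, the kink of Example 4.4 disappears when the junction is made an exit. The next example shows that Theorem 5.1 does not extend to second derivatives.

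**Example 5.2:** Take the path $0-1-2$ with two exits, unit roughness, $\Delta_{01}=9$ and $\Delta_{02}=13$. Then $\bar x=(1,1)\in D$. For $x_2=1$, the sections in direction $e_1$ are
$$0\le z_1\le U(z_2+1)-x_1,\qquad U(s)=\min\big\{3,\sqrt{13-s^2}\big\}-s .$$
The function $U$ is decreasing and $U(2)=1$. Its one-sided slopes at $2$ are $-1$ and $-5/3$. By (4),
$$\partial_1\varphi(x_1,1)=-\int_0^{U^{-1}(x_1)-1}f\big(U(z_2+1)-x_1,z_2\big)\,dz_2 .$$
For positive $f\in C^1$, the one-sided derivatives of this function at $x_1=1$ differ by $\frac25f(0,1)>0$. So $\varphi$ is not twice differentiable at $\bar x$.

### 5.2. Trees with junctions

**Theorem 5.3:** *Let $G$ be a tree, with any choice of exits. If $f$ is locally Lipschitz, then $\nabla\varphi$ is locally Hölder continuous of order $1/2$ on $D$.*

**Proof:** Fix $\bar x\in D$. On a tree, each pressure constraint reduces to the polynomial inequality $F_{kl}(z+x^{S^+})-\Delta_{kl}\le0$. Its active gradient is the $z$-gradient of this polynomial.

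By Lemma 3.4, it suffices to show $\operatorname{mes}(E\setminus E_\varepsilon)\le C\sqrt t$ for some $\varepsilon>0$. If $\varepsilon$, $t$ and $|x-\bar x|$ are small, every point of $E\setminus E_\varepsilon$ arises near a pinched point $\bar z\in M_{\bar x}$, from a pair of constraints with opposite gradients at $\bar z$. By compactness, it is enough to estimate the contribution of a neighbourhood of one such point and one such pair.

Both constraints are pressure constraints. By the sign pattern noted in Section 5.1, the second has the sets $S^+,S^-$ of the first in reverse order. Write $z^\pm$ and $x^\pm$ for the components in $S^\pm$. After positive scaling, the two constraints are
$$g_1=\langle B(z^++x^+),z^++x^+\rangle-\langle Kz^-,z^-\rangle-\text{const},$$
$$g_2=\langle B'(z^-+x^-),z^-+x^-\rangle-\langle K'z^+,z^+\rangle-\text{const},$$
and $\nabla_z(g_1+g_2)=0$ at $(\bar x,\bar z)$. The symmetric matrices $B$ and $B'$ have positive entries. The vanishing of the gradient means that
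$$u^+:=B(\bar z^++\bar x^+)=K'\bar z^+>0,\qquad u^-:=B'(\bar z^-+\bar x^-)=K\bar z^->0 .$$
In particular, $\bar z^\pm\neq0$. The vector $\zeta$ with components $\zeta^\pm=\bar z^\pm/\langle u^\pm,\bar z^\pm\rangle$, and zero elsewhere, is tangent to $\{g_1=0\}$. Moreover,
$$\tfrac12\nabla_z^2(g_1+g_2)(\zeta,\zeta)=-\frac{\langle B\bar x^+,\bar z^+\rangle}{\langle u^+,\bar z^+\rangle^2}-\frac{\langle B'\bar x^-,\bar z^-\rangle}{\langle u^-,\bar z^-\rangle^2}<0 .\tag{9}$$

If $i\notin S^+\cup S^-$, then the $i$th component of both gradients vanishes. The choice $u=v$ in Definition 3.2 shows that the points in question lie in $E_\varepsilon$ for small $\varepsilon$.

Otherwise, solve $g_1=0$ locally for $z_i$ and substitute the solution into $g_2$. This gives an analytic function $\gamma(x,\hat z)$. The points in question satisfy $\gamma(x+se_m,\hat z)=0$ for some $s\in[0,t]$, and hence $|\gamma(x,\hat z)|\le Ct$. By (9), the second derivative of $\gamma$ in the direction $\hat\zeta$ is locally bounded away from zero. On each line with this direction, the set $\{|\gamma|\le Ct\}$ therefore has length $O(\sqrt t)$. Fubini's theorem completes the proof. ■

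**Example 5.4:** Join the entry to the exits $1$ and $2$ by paths $0-1'-1$ and $0-2'-2$, where $1',2'$ are junctions and all roughness coefficients are one. Let the squared lower limits at the junctions be $R$, and the squared upper limits at the exits $R+2$. The relevant constraints are
$$(z_1+x_1)^2-2z_2^2\le2,\qquad(z_2+x_2)^2-2z_1^2\le2 ,$$
and $\bar x=(1,1)\in D$. For $z_2$ near $1$, the section of $M_{\bar x-te_1}$ has a component of length $t+\gamma(z_2)$ whenever this number is positive, where
$$\gamma(z_2)=\sqrt{2+2z_2^2}-1-\sqrt{(z_2+1)^2/2-1}.$$
Since $\gamma(1)=\gamma'(1)=0$, Lemma 3.1(b) applies with $\beta=1/2$. So the exponent in Theorem 5.3 cannot be increased here, for any positive locally Lipschitz density.

### 5.3. A meshed network without junctions

Cycles can destroy the Lipschitz gradient even if every node other than the entry is an exit.

**Theorem 5.5:** *Let $G$ have the entry $0$, the exits $1,2,3$ and the pipes $01,02,03,12,23$. There are roughness coefficients, pressure limits with all $\Delta_{kl}>0$, and a point $\bar x\in D$ with the following property. For every positive locally Lipschitz density and every $\alpha>5/6$, $\varphi$ is not of class $C^{1,\alpha}$ on any neighbourhood of $\bar x$.*

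**Proof:** *1) Two states of the triangle $0,1,2$.* Let $\phi_{01}=\phi_{12}=1$ and $\phi_{02}=(2\theta)^{-2}$, with small $\theta>0$. Consider the triangle alone, with loads $y\in\mathbb R^2_+$. Let $a,v$ be the flows on $0\to1$ and $1\to2$, and let $Q(y)=\sqrt{h_2}$. Then
$$y_1+y_2=a+2\theta Q,\qquad y_2=v+2\theta Q,\qquad Q^2=a^2+v|v| .\tag{10}$$
Let $y^+$ and $y^-$ be the loads that belong to $(a,v)=(2,2\theta)$ and $(a,v)=(1,-\theta)$. For small $\theta$ we have $y^+>y^->0$.

Put $B_\pm=\sqrt{1\pm\theta^2}+2\theta(1+\theta)$. Differentiating (10) along a line through $y^\pm$ gives
$$\dot Q=\frac{\dot y_1+(1+\theta)\dot y_2}{B_\pm},\qquad \ddot Q=\pm\frac{(\dot v\mp\theta\dot a)^2}{aB_\pm(1\pm\theta^2)} .\tag{11}$$

For $\tau\in[\frac12,\frac34]$ define
$$r_\pm=\frac{(1-\tau)B_++\tau B_-}{B_\pm}\,Q(y^\pm),\qquad\Delta=Q(y^+)^2-r_+^2,\qquad\Delta'=r_-^2-Q(y^-)^2 .$$
As $\theta\to0$, uniformly in $\tau$,
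$$r_+=2+O(\theta^2),\quad r_-=1+O(\theta^2),\quad\Delta/\theta^2\to8\tau,\quad\Delta'/\theta^2\to2(1-\tau).$$
Set $R_+=\sqrt{Q^2-\Delta}$ and $R_-=\sqrt{Q^2+\Delta'}$, and consider the function
$$\gamma(\zeta)=R_-(y^-+\zeta)-R_+(y^++\zeta)+r_+-r_- ,$$
which is analytic near $0\in\mathbb R^2$. By (11), $\gamma(0)=0$ and $\nabla\gamma(0)=0$.

*2) A singular Hessian.* Use the direction given by $\dot y_1+\dot y_2=s_1/\theta$ and $\dot y_2=2s_1+s_2$. As $\theta\to0$, we have $\theta\dot Q\to s_1$, $\theta\dot a\to s_1$ and $\dot v\to s_2$ in both states. Furthermore,
$$\ddot R_+=\frac{Q}{r_+}\ddot Q-\frac{\Delta}{r_+^3}\dot Q^2,\qquad \ddot R_-=\frac{Q}{r_-}\ddot Q+\frac{\Delta'}{r_-^3}\dot Q^2 .$$
Hence the second derivative of $\gamma$ at $0$ in this direction tends to
$$-(s_2+s_1)^2+2(1-\tau)s_1^2-\tfrac12(s_2-s_1)^2+\tau s_1^2=(\tfrac12-\tau)s_1^2-s_1s_2-\tfrac32s_2^2 .$$
This form has determinant $\frac32\tau-1$, which is negative at $\tau=\frac12$ and positive at $\tau=\frac34$. For every small $\theta$ we can therefore choose $\tau$ so that $\nabla^2\gamma(0)$ is singular.

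In suitable linear coordinates we then have $|\gamma(\zeta)|\le C(\zeta_1^2+|\zeta_2|^3)$ near $0$. Consequently, within any fixed neighbourhood of $0$,
$$\operatorname{mes}\{\zeta\mid|\gamma(\zeta)|\le t\}\ge c't^{5/6}\quad\text{for small }t>0 .\tag{12}$$

For the load $y^+-y^-$, the equations (10) give $a+2\theta Q=1+2\theta+O(\theta^3)$ and $v=O(\theta)$. Thus $Q(y^+-y^-)=1+O(\theta^2)$. Since $\sqrt{\Delta'}$ is of exact order $\theta$, we can fix $\theta$ so small that
$$Q(y^+-y^-)<b:=r_+-r_-+\tfrac12\sqrt{\Delta'}<r_+ .\tag{13}$$

*3) The full network.* For small $\varepsilon>0$ put
$$g_+=\varepsilon\sqrt\Delta,\qquad g_-=\varepsilon\sqrt{\Delta'},\qquad c=g_+/b,\qquad\phi_{23}=\varepsilon^{-2},\qquad\phi_{03}=c^{-2}.$$
Choose the pressure limits at the nodes $2$ and $3$ so that $-\Delta'\le F\le\Delta$ is required for $F=h_2-h_3$. By Lemma 2.1, $F$ is nondecreasing in $w_2$ and nonincreasing in $w_3$. It is also nondecreasing in $w_1$, because $\nu_1$ lies between $\nu_0=0$ and $\nu_2$.

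Let $h_2^\triangle$ be the drop at node $2$ in the triangle alone, so that $h_2^\triangle=Q^2$ for nonnegative loads. The flow from $3$ to $2$ is the zero of the strictly decreasing function
$$g\mapsto H(w,g)=h_2^\triangle(w_1,w_2-g)-\frac{(w_3+g)|w_3+g|}{c^2}-\frac{g|g|}{\varepsilon^2}.$$
So the two constraints are equivalent to $H(w,g_+)\le0$ and $H(w,-g_-)\ge0$, and likewise with strict inequalities. Define
$$\bar x=\big(y_1^+-y_1^-,\ \ y_2^+-y_2^-+g_++g_-,\ \ g_-+\tfrac c2\sqrt{\Delta'}\big)>0 .$$
For small $\varepsilon$, (13) gives
$$H\big((\bar x_1,\bar x_2,0),g_+\big)=Q\big(y^+-y^-+(0,g_-)\big)^2-b^2-\Delta<0 .$$
Also $H\big((0,0,\bar x_3),-g_-\big)\ge\frac34\Delta'>0$. By monotonicity, $\bar x\in D$.

Take $\varepsilon$ so small that also $g_-<y_2^-$. For small $\zeta$ and $t$, the section of $M_{\bar x-te_3}$ over $(z_1,z_2)=y^--(0,g_-)+\zeta$ is locally given by
$$cR_+(y^++\zeta)-g_+\ \le\ z_3\ \le\ cR_-(y^-+\zeta)+g_--\bar x_3+t .$$
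The lower bound is positive by (13). Since $\bar x_3=g_++g_--c(r_+-r_-)$, the two bounds differ by $t+c\gamma(\zeta)$. By (12), Lemma 3.1(b) applies with $\beta=5/6$. ■

Example 5.4 and Theorem 5.5 both exhibit opposite active gradients at strictly positive loads. Hence the generalized rank two condition of [1, Theorem 4.6] extends neither to trees with junctions nor to arbitrary networks without junctions.

## Conclusion

For single-entry networks with junctions, the differentiability theorem of [1] extends on $D$ to exactly those graphs that have no cycle with four or more nodes. On every other graph, kinks occur for an open set of roughness coefficients and suitable exits and pressure limits, even under Gaussian demand. On trees and for locally Lipschitz densities, the optimal smoothness class is $C^{1,1}$ without junctions and $C^{1,1/2}$ with them.

One case is not settled here. For general meshed networks without junctions, we have shown that no Hölder exponent above $5/6$ can be guaranteed for the gradient. We do not know whether $\varphi$ is differentiable for all data in this case, and we do not claim that $5/6$ is optimal.
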